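# The Quantum Query Complexity of Equilibria in Markov Games with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum access to a simulator gives a single reinforcement learning agent two quadratic speedups, one in the number of actions and one in the accuracy. For several agents the best possible speedup has been unknown, even for $n\times n$ zero-sum matrix games, where the best algorithms make $\tilde O(\sqrt n/\epsilon^{2.5})$ queries. We propose **G**rover **R**ecruitment **o**f **W**inners (GRoW), a no-regret learner that plays from a small pool of actions and uses quantum search to recruit actions that repeatedly outperform it. GRoW finds an $\epsilon$-coarse correlated equilibrium of a Markov game with $S$ states, horizon $H$ and action counts $A_i$ using $\tilde O\big(SH^4\epsilon^{-2}\sum_i(\sqrt{A_i}+H^2/\epsilon)\big)$ queries. In zero-sum games it finds a Nash equilibrium. We prove a matching lower bound for any fixed number of players with large action sets. For matrix games with $n\ge\tilde\Omega(\epsilon^{-2})$, our bounds determine the query complexity to be $\tilde\Theta(\sqrt n/\epsilon^2)$.

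## 1 Introduction

Reinforcement Learning (RL) agents are often trained in a simulator. If the simulator is a program, a quantum computer can run it in superposition. Wang et al. (2021) show that such a *quantum generative model* lowers the cost of finding an $\epsilon$-optimal policy from order $SA/\epsilon^2$ to order $S\sqrt A/\epsilon$ at a fixed horizon. However, many simulated tasks are games, and there the cost is not understood even with one state and one step. For $n\times n$ zero-sum games, the upper bound has fallen from $\tilde O(\sqrt n/\epsilon^4)$ to $\tilde O(\sqrt n/\epsilon^{2.5})$. To our knowledge, the correct exponent of $\epsilon$ has remained open.

An example shows what changes in a game. Suppose a player must mix evenly over $k$ kinds of moves to avoid being exploited. Each kind has many variants, and one variant is slightly better than the rest. A single agent could stop after finding one good action. The player needs $k$ of them, and $k$ can be of order $\epsilon^{-2}$. Moreover, the good actions change as the opponent learns, so the best existing algorithms repeat a full-precision search about $1/\epsilon$ times.

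In this work, we show that the first cost is unavoidable and the second can be removed. We make the following contributions.

- We design GRoW, which has regret $\tilde O(\sqrt T)$ against an adaptive opponent and makes $\tilde O(\sqrt n+\sqrt T)$ amortized queries per round. Its regret also adapts to the variance of the payoffs (Sections 5 and 6).
- We use GRoW to learn equilibria of Markov games with $\tilde O(SH^4\sum_i\sqrt{A_i}/\epsilon^2)$ queries when all $A_i\ge H^4/\epsilon^2$. For matrix games of any size, we obtain $\tilde O(\sqrt n/\epsilon^2+\epsilon^{-3})$ queries (Section 6.3).
- We prove lower bounds that match in the states, actions, horizon and accuracy. In large games, the quadratic speedup in the actions survives, while the speedups in accuracy and horizon disappear (Section 7).

Appendix B contains the proofs.

## 2 Related Work

Classically, matrix games can be solved with $\tilde O(n/\epsilon^2)$ queries (Grigoriadis and Khachiyan, 1995). Li et al. (2019) give a quantum upper bound of $\tilde O(\sqrt n/\epsilon^4)$ and a lower bound of $\Omega(\sqrt n)$, and van Apeldoorn and Gilyén (2019) obtain $\tilde O(\sqrt n/\epsilon^3)$. Closest to our work are Bouland et al. (2023), with $\tilde O(\sqrt n/\epsilon^{2.5}+\epsilon^{-3})$, and Gao et al. (2023), with $\tilde O(\sqrt n/\epsilon^{2.5})$. Li et al. (2025) extend the exponent $2.5$ to coarse correlated equilibria. These algorithms sample from a Gibbs distribution over all actions. We use rejection sampling from approximate weights, as Bouland et al. do, but only within a small pool.

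Quantum generative models have been studied for a single agent by Wang et al. (2021), Luo et al. (2025) and Doriguello (2026). For Markov games with a classical generative model, Li et al. (2022) obtain $\tilde O(SH^4\sum_iA_i/\epsilon^2)$ samples. We adopt their backward induction with variance bonuses, which builds on Azar et al. (2013). Their learner samples every action in every round, which we cannot afford.

Growing a set of actions is the idea of the double oracle method (McMahan et al., 2003), and pools appear in online learning with limited memory (Peng and Rubinstein, 2023). Our recruitment rule adapts the reweighting of violated constraints due to Clarkson (1995). Objois and Vladu (2025) combine such reweighting with Grover search for linear programs. In contrast, we reweight on every time scale at once, and we bound the pool through the number of rounds rather than a dimension. That bound uses a union over output sequences, a device from robust streaming (Ben-Eliezer et al., 2020).

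## 3 Preliminaries

We begin with the model and the two quantum tools that we use.

**Markov game.** There are $m$ players, $S$ states and $H$ steps. Player $i$ has $A_i$ actions. At step $h$ in state $s$, a joint action $a$ gives rewards $r_{i,h}(s,a)\in[0,1]$ and a next state $s'\sim P_h(\cdot|s,a)$. The game is *zero-sum* if $m=2$ and $r_{2,h}=1-r_{1,h}$. A *matrix game* is a zero-sum game with $S=H=1$.

**Policies and values.** A policy $\pi$ gives a distribution $\pi_h(\cdot|s)$ over joint actions for each $(h,s)$. Let $V_i^\pi(s)$ be the expected return of player $i$ from initial state $s$. Let $V_i^{\dagger,\pi}(s)$ be the return of her best response to the others' marginal $\pi_{-i}$.

**Quantum generative model.** A query is a call to the unitary
$$|h,s,a\rangle|0\rangle\mapsto|h,s,a\rangle\sum_{s'}\sqrt{P_h(s'|s,a)}\,|s',r_h(s,a)\rangle|\psi_{h,s,a,s'}\rangle,$$
to its inverse, or to a controlled version of either. The unit vectors $\psi$ are arbitrary. For matrix games this includes the usual entry oracle. We count only queries and treat arithmetic as exact. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and $1/\delta$.

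**Quantum subroutines.** A *procedure* is a quantum circuit with a classical output, and its *cost* is its worst-case number of queries. By deferring measurements, we can invert a procedure and run it on inputs in superposition.

**Fact 1** (Kothari and O'Donnell, 2023, Theorem 1.1). *Suppose a procedure outputs a real random variable with standard deviation $\sigma$. With $O(N\log(1/\beta))$ calls, and without knowing $\sigma$, one can estimate its mean to within $\sigma/N$ with probability at least $1-\beta$.*

**Fact 2** (Amplitude amplification; Brassard et al., 2002). *Suppose a procedure outputs label $j$ with probability $\alpha(j)$ and otherwise outputs $\bot$. Write $\sum_j\alpha(j)=\sin^2\theta$. For each odd $k$, there is a procedure with $k$ calls that outputs $j$ with probability $\alpha(j)\sin^2(k\theta)/\sin^2\theta$.*

An estimate is *accurate* if it meets the bound of Fact 1.

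## 4 Learning Equilibria with a Quantum Generative Model

We first state the goal (Section 4.1). We then reduce it to a condition at each state (Section 4.2) and to an online learning problem (Section 4.3).

### 4.1 Problem Definition

**Definition 3** (Equilibria). A policy $\pi$ is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if $V_i^{\dagger,\pi}(s)-V_i^\pi(s)\le\epsilon$ for all $i,s$. In a zero-sum game, a product policy is an *$\epsilon$-Nash equilibrium* if its duality gap $V_1^{\dagger,\pi}(s)+V_2^{\dagger,\pi}(s)-H$ is at most $\epsilon$ for all $s$.

An algorithm must output a classical description of such a policy. In a zero-sum game, adding the two CCE inequalities shows that the marginals of an $\epsilon$-CCE form a $2\epsilon$-Nash equilibrium.

### 4.2 Error Propagation

Fix a policy $\pi$ and functions $V_{i,h}$ with values in $[0,H-h+1]$, for $h\le H+1$. For given $(i,h,s)$, draw $a\sim\pi_h(\cdot|s)$ and $s'\sim P_h(\cdot|s,a)$, and set
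$$U=r_{i,h}(s,a)+V_{i,h+1}(s').$$
Define $D_j$ in the same way, with the action of player $i$ replaced by $j$.

**Lemma 4** (Error Propagation). *Let $0\le\kappa\le1/(4H)$ and $\xi\ge0$. Suppose that for all $i,h,s,j$,*
$$\mathbb E D_j-\kappa\operatorname{Var}D_j\;\le\;V_{i,h}(s)\;\le\;\mathbb E U+\kappa\operatorname{Var}U+3\xi.\tag{1}$$
*Then $\pi$ is a $(3\kappa H^2+6\xi H)$-CCE.*

Thus a deviation with a noisy payoff may be evaluated less precisely. This slack gives the optimal dependence on $H$.

### 4.3 The Stage Problem

A learner has $n$ actions and plays $T$ rounds, where $T$ is a power of two. In round $t$ she chooses $a_t$ and then observes the opponent's move $b_t$. This move may depend on $a_1,\dots,a_{t-1}$ and on a private random seed. For any $j,b$, one query generates a random payoff $F(j,b)\in[0,\eta]$. We assume $T^{-1/2}\le\eta\le1/2$.

Let $Y_t(j)$ be a draw of $F(j,b_t)$ minus an independent draw of $F(a_t,b_t)$. Averaging over these two draws only, define
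$$y_t(j)=\mathbb E\,Y_t(j),\qquad v_t(j)=\mathbb E\,Y_t(j)^2 .$$
For an interval $I$ of rounds, $y_I(j)$ and $v_I(j)$ are the sums over $t\in I$. We want the regret $y_{[T]}(j)$ to be at most $3v_{[T]}(j)+\tilde O(1)$ for all $j$.

For a failure probability $\delta$, let $L=\log(30nT/\delta)$. The learner always applies Fact 1 with $\beta=(\delta/(nT))^{c_0}$, where $c_0$ is a large absolute constant.

## 5 Playing from a Pool of Actions

We first consider a learner who competes only with a *pool* of actions. The pool starts as $\{1\}$ and may grow between rounds.

### 5.1 Weights on Dyadic Intervals

A *dyadic interval* is one obtained from $[T]$ by repeated halving. A *tracker* is a pair $(I,j)$ such that $I$ is dyadic and $j$ is in the pool when $I$ begins. It is active in the rounds $t\in I$, with score
$$Z_t(I,j)=\sum_{\tau\in I,\ \tau<t}\big(y_\tau(j)-v_\tau(j)\big).$$
The learner aims to draw an active tracker with probability proportional to $e^{Z_t}$ and to play its action. This combines second-order weights (Gaillard et al., 2014) with dyadic restarts (Daniely et al., 2015).

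### 5.2 Drawing an Action

Let $\ell_0$ be the largest power of two with $\ell_0\le1/\eta$. Whenever a tracker $(I,j)$ with $|I|\ge\ell_0$ ends, we store an estimate of $y_I(j)-v_I(j)$ with error at most $1/\log_2T$. Sums of stored estimates give every score up to an additive constant. Rejection sampling then corrects the remaining error (Appendix B.2).

**Lemma 5** (Sampling). *While the stored estimates are accurate, each action can be drawn within total variation distance $1/T$ of its target distribution. With probability at least $1-\delta/5$, storing and drawing cost $\tilde O(\eta T(T+n_{\rm pool}))$ queries in total, where $n_{\rm pool}$ is the final pool size.*

**Lemma 6** (Regret to the Pool). *The probability that all stored estimates are accurate and some tracker has $y_I(j)-v_I(j)>L$ is at most $\delta/5$.*

## 6 Grover Recruitment of Winners

We now compete with all $n$ actions. GRoW looks for actions that beat the learner on an interval (Section 6.1). It recruits them with a probability that grows exponentially in their number of earlier wins (Section 6.2).

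> **Algorithm 1: GRoW**
>
> 1. Initialize the pool to $\{1\}$.
> 2. For $t=1,\dots,T$:
>    - Draw $a_t$ as in Section 5, play it, and observe $b_t$.
>    - Store the estimates for trackers that end at $t$.
>    - For each dyadic $I$ that ends at $t$, add the set $J_I$ of Lemma 8 to the pool.

### 6.1 Testing for Winners

We use two tests. Both depend on the past only through the played moves.

**Did $j$ win on $I$?** The test $\mathsf{Win}(I,j)$ applies Fact 1 with $N=\lceil\sqrt{|I|}\rceil$ to $|I|\,(Y_\tau(j)-2Y_\tau(j)^2)$, where $\tau$ is uniform in $I$. It accepts if the estimate exceeds $L+1$. Let $x_I(j)$ be its acceptance probability.

**How often has $j$ won before?** Suppose $k$ dyadic intervals of length $|I|$ precede $I$. Let $X_I(j)$ be the sum of $x_{I'}(j)$ over these intervals. The test $\mathsf{Repeat}(I,j)$ computes an estimate $\hat X$ of $X_I(j)$. To do so, it applies Fact 1 with $N=\lceil\sqrt{kL}\rceil$ to $k$ times the output bit of $\mathsf{Win}(I',j)$, for a uniformly random such $I'$. If $k=0$, it sets $\hat X=0$. It accepts with probability $\phi(\hat X)$, where
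$$\phi(X)=\min\{1,e^X/n\}.$$
Let $u_I(j)$ be its overall acceptance probability.

**Lemma 7** (Tests). *$\mathsf{Win}$ costs $\tilde O(\sqrt{|I|})$ and $\mathsf{Repeat}$ costs $\tilde O(\sqrt T)$. Moreover:*

1. *If $y_I(j)-v_I(j)\le L$, then $x_I(j)\le\beta$.*
2. *If $y_I(j)-3v_I(j)>L+2$, then $x_I(j)\ge1/2$.*
3. *$\phi(X_I(j))/4\le u_I(j)\le3\phi(X_I(j))$.*

### 6.2 Recruiting Repeated Winners

Define
$$p_I(j)=x_I(j)u_I(j),\qquad B_I=\sum_jx_I(j),\qquad M_I=\sum_jp_I(j).$$
We recruit action $j$ at rate $p_I(j)$. As in variable-time search (Ambainis, 2010), we amplify the cheap test before running the expensive one.

**Lemma 8** (Recruitment). *There is an algorithm that makes two calibration estimates by Fact 1 and then returns a set $J_I$. Conditional on any accurate calibration, $|J_I|=O(M_I+1)$ and*
$$\Pr[J_I\cap\mathcal F=\emptyset]\le\exp\Big(-\sum_{j\in\mathcal F}p_I(j)\Big)\quad\text{for every }\mathcal F\subseteq[n].$$
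*Its cost is then $\tilde O\big(\sqrt{n|I|(M_I+1)}+\sqrt{T(B_I+1)(M_I+1)}\big)$.*

The next lemma is the main step of the analysis. By Lemma 6, a recruited action stops winning. To keep GRoW recruiting, the opponent must therefore make actions win that have so far escaped recruitment. But the opponent learns about the pool only through the played sequence, which has at most $n^T$ values.

**Lemma 9** (Few Wins, Few Recruits). *With probability at least $1-\delta$, all stored and calibration estimates are accurate, the cost bound of Lemma 5 holds, and for every length $\ell$ and action $j$,*
$$\sum_{|I|=\ell}x_I(j)\le12L,\qquad\sum_{|I|=\ell}M_I=O(TL).$$

### 6.3 Query Complexity of GRoW

**Theorem 10** (Stage Problem). *GRoW can be run with $\tilde O(T\sqrt n+\eta T^2)$ queries so that, with probability at least $1-\delta$,*
$$y_{[T]}(j)\le3v_{[T]}(j)+100L^3\quad\text{for all }j\in[n].$$

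For payoffs in $[0,1]$, scaling by $\eta=T^{-1/2}$ gives regret $\tilde O(\sqrt T)$ with $\tilde O(\sqrt n+\sqrt T)$ amortized queries per round.

To solve a Markov game, we go through the steps backward. At each state, every player runs her own copy of GRoW, and the policy is uniform over the $T$ joint actions played.

**Theorem 11** (Markov Games). *For every $\epsilon\in(0,H]$, a quantum algorithm returns an $\epsilon$-CCE with probability at least $1-\delta$ using*
$$\tilde O\left(\frac{SH^4}{\epsilon^2}\sum_{i=1}^m\Big(\sqrt{A_i}+\frac{H^2}{\epsilon}\Big)\right)$$
*queries. The same bound holds for an $\epsilon$-Nash equilibrium of a zero-sum game.*

Setting $S=H=1$ gives the following.

**Corollary 12** (Matrix Games). *An $\epsilon$-Nash equilibrium of an $n\times n$ matrix game can be found with $\tilde O(\sqrt n/\epsilon^2+\epsilon^{-3})$ queries.*

The earlier bound $\sqrt n/\epsilon^{2.5}$ beats reading the whole matrix only if $n>\epsilon^{-5/3}$. Throughout that range, Corollary 12 improves on it by a polynomial factor in $1/\epsilon$.

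## 7 Lower Bounds

Our hard instances formalize the example of Section 1. Approximate equilibria can need supports of size about $\epsilon^{-2}$ (Althöfer, 1994). We force such a support and hide each of its actions among slightly worse variants. Following Wang et al. (2021), we encode small differences in probability by the weights of bit strings.

**Theorem 13** (Markov Games). *Let $S\ge3$, $H\ge2$, $\epsilon\le1/800$ and $A_1,A_2\ge H^3/\epsilon^2$. Finding an $\epsilon$-Nash equilibrium of a zero-sum Markov game with probability $2/3$ requires $\Omega(SH^4\sqrt{A_1+A_2}/\epsilon^2)$ queries, even if the rewards are known.*

We can add players who have no influence on the game. Hence, for these $S,H,\epsilon$, Theorem 11 is optimal up to logarithmic factors for every fixed $m\ge2$ when all $A_i\ge H^4/\epsilon^2$.

The next bound holds for the noiseless entry oracle.

**Theorem 14** (Matrix Games). *There is a constant $C$ such that, for $\epsilon\le1/16$ and $n\ge C\epsilon^{-2}\log^2(1/\epsilon)$, finding an $\epsilon$-Nash equilibrium of an $n\times n$ matrix game with probability $2/3$ requires $\Omega\big(\sqrt n/(\epsilon^2\sqrt{\log(1/\epsilon)})\big)$ queries.*

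## 8 Conclusion

We determined, up to logarithmic factors, the quantum query complexity of equilibria in matrix games and finite-horizon Markov games with many actions. For a fixed number of players, it is the classical rate with each $A_i$ replaced by $\sqrt{A_i}$.

Our bounds are not shown to be tight for smaller action sets, namely below $H^4/\epsilon^2$ in Markov games and below about $\epsilon^{-2}$ in matrix games. We also leave open the dependence on a growing number of players, and the case of stationary equilibria in discounted games.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- A. Ambainis. Quantum search with variable times. *Theory Comput. Syst.*, 2010.
- J. van Apeldoorn and A. Gilyén. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.
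- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- O. Ben-Eliezer, R. Jayaram, D. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.
- A. Bouland, Y. Getachew, Y. Jin, A. Sidford, and K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. *ICML*, 2023.
- G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
- P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
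- M. Gao, Z. Ji, T. Li, and Q. Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. *NeurIPS*, 2023.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
- G. Li, Y. Chi, Y. Wei, and Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.
- T. Li, S. Chakrabarti, and X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML*, 2019.
- T. Li, X. Wang, and Y. Zhang. Near-optimal quantum algorithms for computing (coarse) correlated equilibria of general-sum games. *NeurIPS*, 2025.
- B. Luo, Y. Huang, J. Allcock, X. Lin, S. Zhang, and J. C. S. Lui. Quantum algorithms for finite-horizon Markov decision processes. arXiv:2508.05712, 2025.
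- H. B. McMahan, G. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- É. Objois and A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348, 2025.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- D. Wang, A. Sundaram, R. Kothari, A. Kapoor, and M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.

# Appendix

## A Overview of Notation

| Symbol | Meaning |
|---|---|
| $m,S,A_i,H$ | Players, states, actions, horizon |
| $n,T,\eta$ | Actions, rounds and payoff range in the stage problem |
| $y_I(j),v_I(j)$ | Regret to $j$ on $I$, and the summed second moments |
| $x_I(j),u_I(j)$ | Acceptance probabilities of $\mathsf{Win}$ and $\mathsf{Repeat}$ |
| $X_I(j)$ | Sum of $x_{I'}(j)$ over earlier intervals of the same length |
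| $p_I(j),B_I,M_I$ | $x_I(j)u_I(j)$, $\ \sum_jx_I(j)$, $\ \sum_jp_I(j)$ |
| $L,\beta$ | $\log(30nT/\delta)$, and the failure probability of one estimate |

## B Proofs of Theoretical Results

In the analysis of the stage problem we condition on the opponent's seed. Then $b_t$ is a function of $a_1,\dots,a_{t-1}$. We use Ville's inequality: a nonnegative supermartingale that starts at $c$ reaches $c'$ with probability at most $c/c'$.

### B.1 Error Propagation

*Proof of Lemma 4.* Fix a player $i$ and an initial state $s_1$. Along an episode, let
$$W_h=\sum_{h'<h}r_{i,h'}+V_{i,h}(s_h)\in[0,H].$$
Then $W_{H+1}$ is the return. Let $e_h$ and $\sigma_h^2$ be the mean and variance of $W_{h+1}$ given the episode up to $s_h$.

First let player $i$ follow a best response, which we may take to be deterministic and Markov. By (1), $e_h\le W_h+\kappa\sigma_h^2$. The function $f(w)=w-\kappa w^2$ is increasing and $1$-Lipschitz on $[0,H]$. So the conditional mean of $f(W_{h+1})$ is
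$$f(e_h)-\kappa\sigma_h^2\le f(W_h).$$
Iterating gives $V_i^{\dagger,\pi}(s_1)\le W_1+\kappa H^2$.

Now let everyone follow $\pi$. By (1), $W_h\le e_h+\kappa\sigma_h^2+3\xi$. The function $g(w)=w+2\kappa w^2$ is increasing and $2$-Lipschitz on $[0,H]$, so
$$g(W_h)\le g(e_h)+2\kappa\sigma_h^2+6\xi .$$
The first two terms on the right are the conditional mean of $g(W_{h+1})$. Iterating gives $W_1\le V_i^\pi(s_1)+2\kappa H^2+6\xi H$. The two bounds together prove the lemma. ∎

### B.2 Playing from a Pool

*Proof of Lemma 5.* We have $|Y_t-Y_t^2|\le\frac32\eta$. Applying Fact 1 with a uniformly random round of an interval $I$, we can estimate $y_I-v_I$ to within $\gamma$ at cost $\tilde O(1+\eta|I|/\gamma)$. Since $\eta\ell_0\ge1/2$, the stored estimates cost $\tilde O(\eta T)$ per pool member.

Consider an active tracker $(I,j)$ with score $Z$. The elapsed part of $I$ is a union of at most $\log_2T$ dyadic intervals of distinct lengths. Those shorter than $\ell_0$ contribute at most $3/2$ in absolute value. The others have stored estimates, whose sum we call $\hat Z$. If these are accurate, then $|\hat Z-Z|\le3$.

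**Ideal sampler.** In one trial, propose a tracker with probability proportional to $e^{\hat Z}$. Draw $\omega$ uniformly from $(0,1)$, set $\zeta=\hat Z+3+\log\omega$, and accept if $Z\ge\zeta$. The acceptance probability is $e^{Z-\hat Z-3}\in[e^{-6},1]$, so an accepted tracker has exactly the target distribution. Make up to $R=\lceil e^6\log(2T)\rceil$ trials, and play action $1$ if all are rejected. That happens with probability at most $1/(2T)$.

**Comparing $Z$ with $\zeta$.** Let $K=\lceil\log_2(8RT)\rceil$. For $k=0,\dots,K$, estimate $Z$ to within $2^{-k}$, at cost $\tilde O(2^k\eta T)$. Stop when the estimate differs from $\zeta$ by more than $2^{-k}$, or when $k=K$. Decide using the last estimate.

The density of $\zeta$ is at most $1$. So the decision is wrong with probability at most $2^{1-K}+(K+1)\beta\le1/(2RT)$. Summing over the trials and adding $1/(2T)$ gives the total variation bound.

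**Cost.** Stage $k\ge1$ is reached only if $|Z-\zeta|\le2^{2-k}$ or an earlier stage was inaccurate. This has probability at most $2^{3-k}+K\beta=O(2^{-k})$. Thus the cost $c_t$ of round $t$ has conditional mean at most some $\bar c=\tilde O(\eta T)$, and it never exceeds some $c_{\max}=\tilde O(\eta T^2)$. Conditionally on the past, $\mathbb E\,e^{c_t/c_{\max}}\le e^{2\bar c/c_{\max}}$. Markov's inequality gives
$$\sum_tc_t\le2T\bar c+c_{\max}\log(5/\delta)$$
with probability at least $1-\delta/5$. ∎

*Proof of Lemma 6.* Give every pair $(I,j)$, with $I$ dyadic and $j\in[n]$, an initial weight of $1$. Multiply this weight by $e^{y_t(j)-v_t(j)}$ in each round in which the pair is an active tracker. Let $\Phi_t$ be the total weight before round $t$, so $\Phi_1\le2nT$.

Since $v_t\ge y_t^2$ and $|y_t|\le1/2$, we have $e^{y_t-v_t}\le1+y_t$. Therefore
$$\Phi_{t+1}-\Phi_t\le\sum_{(I,j)\text{ active}}e^{Z_t(I,j)}\big(\mathbb EF(j,b_t)-\mathbb EF(a_t,b_t)\big).$$
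The move $b_t$ is determined by the past. If $a_t$ had the target distribution, the right side would have conditional mean zero. By Lemma 5, its conditional mean is at most $\Phi_t/T$ while the stored estimates are accurate.

So $(1+1/T)^{1-t}\Phi_t$, stopped at the first inaccurate stored estimate, is a supermartingale. Before that time, $\Phi_t$ reaches $e^L$ with probability at most $2enTe^{-L}\le\delta/5$. A tracker with $y_I(j)-v_I(j)>L$ has final weight above $e^L$, which proves the claim. ∎

### B.3 Recruitment

*Proof of Lemma 7.* The costs follow from Fact 1 and $k|I|\le T$.

The variable used by $\mathsf{Win}$ has mean $y_I-2v_I$. Because $|1-2Y_\tau|\le2$, its second moment is at most $4|I|v_I$. An accurate estimate thus has error at most $2\sqrt{v_I}\le v_I+1$. It lies in $[y_I-3v_I-1,\ y_I-v_I+1]$, which proves parts 1 and 2.

The variable used by $\mathsf{Repeat}$ has mean $X=X_I(j)$ and variance at most $kX$. An accurate estimate has error at most $\sqrt{X/L}$. If $X\le L$, then $\phi(\hat X)$ is within a factor $e$ of $\phi(X)$. If $X>L$, then $\hat X\ge X-X/L\ge L-1\ge\log n$, and $\phi(\hat X)=\phi(X)=1$. Hence
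$$(1-\beta)\phi(X)/e\le u_I(j)\le e\phi(X)+\beta.$$
Part 3 follows from $\beta\le1/(4n)\le\phi(X)/4$. ∎

Next, we amplify a procedure whose success probability is unknown.

**Lemma B.1.** *Suppose a procedure of cost $c$ outputs $j$ with probability $\alpha(j)$, and let $\alpha=\sum_j\alpha(j)$. Fix $q_0\in(0,1]$. One estimate of cost $\tilde O(c/\sqrt{q_0})$, if accurate, yields a number $q=\Theta(\alpha+q_0)$ with $q_0\le q\le1$. It also yields a procedure of cost at most $c/\sqrt q$ that outputs $j$ with probability $\Theta(\alpha(j)/q)$.*

*Proof.* Fact 1 with $N=\lceil2/\sqrt{q_0}\rceil$ gives
$$|\hat\alpha-\alpha|\le\sqrt{\alpha q_0}/2\le(\alpha+q_0)/4.$$
Set $q=\min\{1,2(\hat\alpha+q_0)\}$. Then $\max\{\alpha,q_0\}\le q\le\frac52(\alpha+q_0)$.

Apply Fact 2 with the largest odd $k\le q^{-1/2}$, so that $k\ge q^{-1/2}/3$. We have $k\theta\le\frac\pi2k\sqrt\alpha\le\frac\pi2$. Hence $\frac2\pi k\sin\theta\le\sin(k\theta)\le k\sin\theta$, as required. ∎

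*Proof of Lemma 8.* We drop the subscript $I$. Let $c_1,c_2$ be the costs of the two tests.

Start with the procedure that picks $j$ uniformly and outputs it if $\mathsf{Win}$ accepts. Apply Lemma B.1 with $q_0=1/n$. We obtain $q_1=\Theta((B+1)/n)$ and a procedure that outputs $j$ with probability $\Theta(x(j)/(B+1))$.

Follow this procedure by $\mathsf{Repeat}$ on its output, and output $\bot$ on rejection. The result outputs $j$ with probability $\Theta(p(j)/(B+1))$ and costs
$$c'=O\big(c_1\sqrt{n/(B+1)}+c_2\big).$$
Apply Lemma B.1 again, with $q_0=1/(nq_1)\le1$. We obtain $q_2=\Theta((M+1)/(B+1))$ and a procedure of cost $c'/\sqrt{q_2}$ that outputs $j$ with probability $\Theta(p(j)/(M+1))$.

Run this last procedure independently $\lceil Cnq_1q_2\rceil=\Theta(M+1)$ times, and let $J$ be the set of labels returned. For a large enough constant $C$, all runs miss $\mathcal F$ with probability at most $\exp(-\sum_{j\in\mathcal F}p(j))$. The runs and both calibrations cost $\tilde O(c'\sqrt{(B+1)(M+1)})$. By Lemma 7, this is the stated bound. ∎

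### B.4 Query Complexity of GRoW

*Proof of Lemma 9.* There are at most $2nT+4T$ stored and calibration estimates. All are accurate except with probability $\delta/5$. Let $\mathscr E$ be the event that they are accurate, that the cost bound of Lemma 5 holds, and that every tracker has $y_I-v_I\le L$. By Lemmas 5 and 6, $\Pr[\mathscr E]\ge1-3\delta/5$.

Fix a length $\ell$. Number its intervals $I_1,I_2,\dots$, and write $x_k,X_k,p_k,J_k$ for the quantities of $I_k$. Let $k(j)$ be the last $k$ with $y_{I_k}(j)-v_{I_k}(j)>L$, or $1$ if there is none. Define
$$\rho(j)=\sum_{k<k(j)}p_k(j).$$
On $\mathscr E$ we have
$$j\notin J_k\quad\text{for all }j\text{ and all }k<k(j).\tag{2}$$
Otherwise $(I_{k(j)},j)$ would be a tracker with $y-v>L$.

**Step 1: each $\rho(j)$ is small.** Consider the process
$$\mathbb 1\{j\notin J_1\cup\dots\cup J_k\}\,\exp\Big(\sum_{k'\le k}p_{k'}(j)\Big),$$
set to zero from the first inaccurate calibration on. By Lemma 8 it is a supermartingale that starts at $1$. With (2), this gives $\Pr[\mathscr E,\ \rho(j)>L]\le e^{-L}$.

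**Step 2: their sum is small.** Fix a sequence $\mathbf a\in[n]^T$. It determines the opponent's moves. It therefore determines all $p_k(j)$, $k(j)$ and $\rho(j)$, as well as the sets $\mathcal F_k=\{j:k<k(j)\}$.

Whenever the actions played through $I_k$ agree with $\mathbf a$ and the calibration is accurate, Lemma 8 applies to the fixed set $\mathcal F_k$ with these values $p_k(j)$. By (2), playing $\mathbf a$ on $\mathscr E$ requires $J_k\cap\mathcal F_k=\emptyset$ for every $k$. Conditioning successively gives
$$\Pr[\mathscr E,\ \text{the learner plays }\mathbf a]\le\prod_k\exp\Big(-\sum_{j\in\mathcal F_k}p_k(j)\Big)=\exp\Big(-\sum_j\rho(j)\Big).$$
Summing over at most $n^T$ sequences, we get
$$\Pr\Big[\mathscr E,\ \sum_j\rho(j)>T\log n+L\Big]\le e^{-L}.$$

There are at most $T$ lengths, and $T(n+1)e^{-L}\le\delta/15$. So with probability at least $1-\delta$, the event $\mathscr E$ holds and, for every length,
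$$\max_j\rho(j)\le L,\qquad\sum_j\rho(j)\le T\log n+L.$$

**Step 3: from $\rho$ to the two sums.** Let $\Psi(X)=\int_0^X\phi$. Then $\Psi(X)\ge X-\log n$ and $\phi(X)\le1/n+\Psi(X)$. Fix $j$. Since $X_{k+1}-X_k=x_k\le1$, Lemma 7(3) gives
$$\Psi(X_{k+1})-\Psi(X_k)\le e\,x_k\phi(X_k)\le11p_k.$$
Hence $\Psi(X_{k(j)})\le11\rho(j)$. For $k>k(j)$, Lemma 7(1) gives $p_k\le x_k\le\beta\le1/(nT)$. It follows that
$$\sum_kx_k(j)\le X_{k(j)}+2\le\log n+11L+2\le12L$$
and
$$\sum_kp_k(j)\le\rho(j)+3\phi(X_{k(j)})+\frac1n\le34\rho(j)+\frac4n.$$
Summing the second bound over $j$ gives $O(TL)$. ∎

*Proof of Theorem 10.* We work on the event of Lemma 9.

**Regret.** Fix $j$, and call a dyadic interval *bad* if $y_I(j)-3v_I(j)>L+2$. By Lemmas 7 and 9, each length has at most $24L$ bad intervals. There are at most $2L$ lengths, and no singleton is bad.

Start from $[T]$ and keep splitting bad intervals in half. This partitions $[T]$ into at most $1+48L^2$ intervals that are not bad. Hence
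$$y_{[T]}(j)-3v_{[T]}(j)\le(L+2)(1+48L^2)\le100L^3.$$

**Queries.** For each length, Lemma 9 gives
$$\sum_I|I|=T,\qquad\sum_I(M_I+1)=\tilde O(T),\qquad\sum_I(B_I+1)=\tilde O(n+T).$$
By Lemma 8 and Cauchy–Schwarz, recruitment at this length costs
$$\tilde O\Big(\sqrt{n\cdot T\cdot T}+\sqrt{T\cdot(n+T)\cdot T}\Big)=\tilde O(T\sqrt n+T^{3/2}).$$
There are $O(L)$ lengths, and $T^{3/2}\le\eta T^2$. The pool has size $\tilde O(T)$, so Lemma 5 adds $\tilde O(\eta T^2)$ queries.

To make the bound hold on every run, stop querying and play action $1$ once this budget would be exceeded. This changes nothing on the event of Lemma 9. ∎

*Proof of Theorem 11.* Set
$$\lambda=\frac{\epsilon}{72H^2},\quad\eta=\lambda H,\quad\kappa=12\lambda,\quad\xi=\frac{\epsilon}{12H},\quad\delta'=\frac{\delta}{2mSH}.$$
Let $T$ be the least power of two with $T\ge200L^3/(\lambda\xi)$, where $L=\log(30T\max_iA_i/\delta')$. Then $T=\tilde O(H^3/\epsilon^2)$, $\ T^{-1/2}\le\eta\le1/72$, and $\kappa H\le1/6$.

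Let $V_{i,H+1}=0$. For $h=H,\dots,1$ and each $s$, do the following.

1. The players run independent copies of GRoW against each other, with failure probability $\delta'$. They share only the actions played. Player $i$ has payoff $\lambda(r_{i,h}(s,a)+V_{i,h+1}(s'))\in[0,\eta]$.
2. Let $\pi_h(\cdot|s)$ be uniform over the $T$ joint actions played.
3. For each $i$, estimate $\mathbb EU+\kappa\operatorname{Var}U$ to within $\xi$, with failure probability $\delta'$. Add $2\xi$ and clip to $[0,H-h+1]$ to obtain $V_{i,h}(s)$.

Step 3 applies Fact 1 to $U+\frac\kappa2(U-U')^2$, where $U'$ is an independent copy of $U$. It costs $\tilde O(H/\xi)$ per player.

In step 1, the other players' coins and measurement outcomes can be generated from an independent seed. Their moves then depend only on that seed and on the earlier actions of player $i$, so Theorem 10 applies. With probability at least $1-\delta$, all runs and all estimates succeed.

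Fix $i,h,s,j$, and let $\Delta=\mathbb ED_j-\mathbb EU$. Couple $D_j$ and $U$ through a common uniformly random round. Dividing the bound of Theorem 10 by $\lambda T$ gives
$$\Delta\le3\lambda\,\mathbb E(D_j-U)^2+\frac\xi2\le3\lambda\big(2\operatorname{Var}D_j+2\operatorname{Var}U+\Delta^2\big)+\frac\xi2.$$
If $\Delta>0$, then $3\lambda\Delta^2\le\Delta/2$, because $\Delta\le H$. So in every case
$$\Delta\le\kappa(\operatorname{Var}D_j+\operatorname{Var}U)+\xi.$$
Together with step 3, this proves (1) before clipping. The unclipped value is nonnegative and $D_j\le H-h+1$, so clipping preserves (1). By Lemma 4, $\pi$ is a CCE with error $3\kappa H^2+6\xi H=\epsilon$.

The total cost is $SH\sum_i\tilde O(T\sqrt{A_i}+\eta T^2+H/\xi)$, which is the stated bound. For a Nash equilibrium, use accuracy $\epsilon/2$ and take marginals. ∎

### B.5 Lower Bounds

Both proofs reduce from one search problem. The input $z$ has $G$ groups, each with $N$ bit strings of length $K$. In each group, one *heavy* string has weight $d+1$ and the other, *light*, strings have weight $d$. We analyze it with the adversary method of Ambainis (2002).

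**Lemma B.2.** *Let $z$ be uniform over these inputs. Suppose a quantum algorithm guesses the heavy string of each group, and the expected fraction of correct guesses is at least $f\ge4/(N-1)$. Then its number of bit queries is at least*
$$\frac{fG}{16}\sqrt{(N-1)(d+1)(K-d)}.$$

*Proof.* Relate $z$ to $z'$ if $z'$ arises by moving a one from a heavy string to a zero position of a light string in the same group. This relation is symmetric. It is regular of degree $Gd_0d_1$, where $d_0=d+1$ and $d_1=(N-1)(K-d)$.

Let $\psi_z$ be the algorithm's state, with measurements deferred. Let $\Gamma$ be the average of $1-|\langle\psi_z|\psi_{z'}\rangle|$ over related ordered pairs. Initially $\Gamma=0$.

Let $\Pi_e$ project onto queries of position $e$. One query changes an inner product by at most $2\sum_{e:z_e\ne z'_e}\|\Pi_e\psi_z\|\|\Pi_e\psi_{z'}\|$. An input has at most $d_1$ neighbors that differ at $e$ if $z_e=1$, and at most $d_0$ if $z_e=0$. By Cauchy–Schwarz,
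$$\sum_{(z,z'):\,z_e\ne z'_e}\|\Pi_e\psi_z\|\|\Pi_e\psi_{z'}\|\le\sqrt{d_0d_1}\sum_z\|\Pi_e\psi_z\|^2.$$
Summing over $e$ shows that a query increases $\Gamma$ by at most $2/(G\sqrt{d_0d_1})$.

For a related pair, consider the event that the guess, in the group where they differ, names the heavy string of $z$. Let $P$ and $P'$ be its probabilities on inputs $z$ and $z'$. Then $\mathbb EP\ge f$. Given $z'$ and the group, the heavy index of $z$ is uniform over $N-1$ values, so $\mathbb EP'\le1/(N-1)\le f/4$.

The final overlap is at most $\sqrt{PP'}+\sqrt{(1-P)(1-P')}$. Thus at the end,
$$\Gamma\ge\tfrac12\mathbb E\big(\sqrt P-\sqrt{P'}\big)^2\ge\tfrac12\big(\sqrt{\mathbb EP}-\sqrt{\mathbb EP'}\big)^2\ge f/8.$$
Dividing by the increase per query proves the lemma. ∎

For $k\ge2$ a power of two, let $\mathcal H_k\subset\{\pm1\}^k$ consist of the nonconstant columns of the Walsh–Hadamard matrix and their negatives. For $w\in\mathbb R^k$, let $w^\circ$ be $w$ minus its average entry. By Parseval's identity,
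$$\min_{\chi\in\mathcal H_k}\langle\chi,w\rangle\le-\|w^\circ\|_2\le-\|w^\circ\|_1/\sqrt k.\tag{3}$$
In both constructions, surplus actions are copies of existing ones.

*Proof of Theorem 13.* By symmetry, assume $A_1\ge A_2$. Let $H_0=\lfloor H/2\rfloor$ and $R=H-H_0\ge H_0$. Let $d$ be the largest power of two at most $H_0/(200\epsilon)$, so $d\ge2H_0$. Set
$$k=d^2,\qquad K=8dH_0,\qquad N=\lfloor A_1/(H_0k)\rfloor\ge13.$$

**The game.** There are $S-2$ ordinary states and two absorbing states, *win* and *lose*. Player 1 receives no reward in the first $H_0$ steps. Afterward the state is frozen, and she receives $1$ per step in *win*, $0$ in *lose*, and $1/2$ in an ordinary state.

Her actions are triples $(c,u,j)\in[H_0]\times[k]\times[N]$. The input $z$ has one group for each $(h,s,c,u)$ with $h\le H_0$ and $s$ ordinary. The index $j$ selects a string in this group, whose weight we denote by $w$. Player 2 chooses $(c',\chi)\in[H_0]\times\mathcal H_k$. Put
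$$g=\frac1{16}\Big(\mathbb 1\{c=c'\}\big(1+H_0\chi(u)\big)-\frac1{H_0}\Big).$$
From an ordinary state at step $h\le H_0$, the game moves to
$$\textit{win}\ \text{ with probability }\ \frac{2g_+}R+\frac{w}{2K},\qquad\textit{lose}\ \text{ with probability }\ \frac{2g_-}R+\frac{d+1}{2K},$$
and otherwise to a uniformly random ordinary state. Here $g_\pm=\max\{\pm g,0\}$. The absorption probability is at most $\frac14\mathbb 1\{c=c'\}+\frac3{8H_0}$.

The terms that do not involve $w$ sum to at most $3/8$. We can therefore generate a transition with a fair coin. On heads, read a uniformly random bit of the string and move to *win* if it is one. On tails, apply the known terms with doubled probabilities. Running this coherently implements the generative model with $O(1)$ queries to $z$.

The expected return of player 1 is $R/2$ plus the expected sum, over the steps $h\le H_0$ spent in ordinary states, of
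$$g-\frac R{4K}\,\mathbb 1\{\text{the string is light}\}.\tag{4}$$
Playing uniformly over the heavy strings makes (4) have mean zero against every action. So player 1's policy in an $\epsilon$-Nash equilibrium guarantees at least $R/2-\epsilon$ from each ordinary state.

**Exploiting a policy.** Fix player 1's distribution at $(h,s)$. Let $\mu(c,u)$ and $\mu(c)$ be its marginals, and let $\nu$ be its mass on light strings. Define
$$\mathrm{err}(h,s)=\nu+\sum_{c,u}\Big|\mu(c,u)-\frac1{H_0k}\Big|.$$
Player 2 uses each of the following responses with probability $1/2$.

- She takes $c'$ with the smallest $\mu(c')$ and a uniform $\chi$. Then
$$\mathbb Eg=\frac1{16}\Big(\min_c\mu(c)-\frac1{H_0}\Big)\le-\frac1{32H_0}\sum_c\Big|\mu(c)-\frac1{H_0}\Big|.$$
- She takes a uniform $c'$ and the $\chi$ that minimizes $\langle\chi,\mu(c',\cdot)\rangle$. By (3),
$$\mathbb Eg\le-\frac1{16d}\sum_c\|\mu(c,\cdot)^\circ\|_1.$$

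We have $d\ge2H_0$ and $R/(4K)\ge1/(32d)$. By the triangle inequality, (4) has mean at most $-\mathrm{err}(h,s)/(32d)$.

Both responses have $\Pr[c=c']\le1/H_0$, so each step absorbs with probability at most $5/(8H_0)$. Start from a uniform ordinary state. At each step $h\le H_0$, the state is ordinary with probability at least $3/8$, and is then uniform. Writing $\overline{\mathrm{err}}$ for the average over $(h,s)$, we obtain
$$\epsilon\ge\frac38\cdot\frac{H_0\,\overline{\mathrm{err}}}{32d},\qquad\text{so}\qquad\overline{\mathrm{err}}\le\frac12.$$

**Decoding.** In each group, guess $j$ from player 1's conditional distribution given $(c,u)$, or arbitrarily if $\mu(c,u)=0$. At $(h,s)$, the expected fraction of wrong guesses is at most $\mathrm{err}(h,s)$. The algorithm succeeds with probability $2/3$, so Lemma B.2 applies with $f=1/3$. Finally,
$$G=(S-2)H_0^2d^2=\Omega(SH^4/\epsilon^2),\qquad(N-1)(d+1)(K-d)=\Omega(A_1),$$
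which gives the bound. ∎

*Proof of Theorem 14.* Let $d=\lfloor1/(8\epsilon)\rfloor\ge2$, $K=2d$ and $v=1/2+1/K$. Let $G=k$ be the least power of two with $k\ge\epsilon^{-2}\log(1/\epsilon)$, and let $N=\lfloor n/k\rfloor$.

The rows are pairs $(u,j)\in[k]\times[N]$, and there are two kinds of columns. Column $e\in[K]$ pays the $e$-th bit of string $j$ in group $u$. Column $\chi\in\mathcal H_k$ pays $v+\chi(u)/4$. There are at most $n$ columns, all entries lie in $[0,1]$, and an entry query needs $O(1)$ queries to $z$.

Let $z$ be uniform. The heavy strings are independent, and each of their bits has mean $v$. By Hoeffding's inequality, the uniform distribution over heavy rows guarantees $v-\epsilon$, except with probability $K\exp(-2k\epsilon^2)\le1/6$. So with probability at least $1/2$, the algorithm returns a row strategy that guarantees $v-2\epsilon$.

Let $\mu$ be the marginal of such a strategy on $u$, and let $\nu$ be its mass on light rows. Against a uniform column $e$ it earns $v-\nu/K$, so $\nu\le2\epsilon K\le1/2$. Against the columns $\chi$, inequality (3) gives $\|\mu^\circ\|_2\le8\epsilon$. Thus $\|\mu\|_2^2\le64\epsilon^2+1/k\le65\epsilon^2$.

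In group $u$, guess $j$ from the conditional distribution, and let $f_u$ be the probability that the guess is correct. Then
$$\frac12\le\sum_u\mu(u)f_u\le\|\mu\|_2\Big(\sum_uf_u\Big)^{1/2},$$
so $\sum_uf_u\ge1/(260\epsilon^2)$. The overall expected fraction of correct guesses is therefore at least
$$f=\frac1{520\epsilon^2k}\ge\frac1{1040\log(1/\epsilon)}.$$
For large enough $C$ we have $N-1\ge4/f$. Lemma B.2 then gives
$$\Omega\big(\epsilon^{-2}d\sqrt N\big)=\Omega\left(\frac{\sqrt n}{\epsilon^2\sqrt{\log(1/\epsilon)}}\right)$$
queries. ∎
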